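# Dithered Three-output Mechanism: The Exact Worst-Case Variance of Unbiased Mean Estimation under Local Differential Privacy for 0.713 ≤ ε ≤ 2.5

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanisms that collect a number in $[-1,1]$ under Local Differential Privacy (LDP) are usually compared by their worst-case noise variance. The least variance of an unbiased $\epsilon$-LDP mechanism has been known exactly only for $\epsilon\le\epsilon_0\approx0.7123$. We determine it for every $\epsilon_0<\epsilon\le2.5$. The answer is an elementary function up to $\epsilon_1\approx1.393$. It is given by one scalar equation up to $\epsilon=2$, and by three elementary equations up to $\epsilon=2.5$.

The lower bound holds for every output space, so it limits the N-output mechanism of Baek and Chung for all $N$. It is attained by an explicit **dithered three-output mechanism**, which needs two bits per report if client and server share randomness. We also prove that for every $\epsilon>\epsilon_0$, every optimal mechanism outputs some fixed value with positive probability. An optimal mechanism with a density therefore exists exactly when $\epsilon\le\epsilon_0$.

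## 1 Introduction

Many services need averages of sensitive numbers held on users' devices. Under LDP [7], each client randomizes its number before sending it, so the server need not be trusted. If the reports are unbiased, the server averages them, and their variance determines the error.

Mechanisms for this task use two outputs [5], three outputs [12], or a continuous range [10, 12]. Baek and Chung [2] connected these designs with the N-output mechanism, which optimizes $N$ output values together with their probabilities. Their work raises the question of where such improvements end. Let $V^*(\epsilon)$ be the least worst-case variance of an unbiased $\epsilon$-LDP mechanism with any number of outputs.

Baek, Kim and Chung [3] bound $V^*$ numerically at individual budgets. Park, Yoon and Lee [9] determine it for $\epsilon\le\epsilon_0\approx0.7123$ and leave larger budgets open, including $\epsilon=1$ and $\epsilon=2$. The problem changes at $\epsilon_0$. Their optimal mechanism has a density and constant variance. Ours combines a density with point masses, leaves two holes in its output range, and has variance below the maximum on two intervals of inputs.

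We make the following contributions:

- **Exact optimum.** We determine $V^*(\epsilon)$ for $\epsilon_0<\epsilon\le2.5$ (Theorem 6). For example, with $K=e^\epsilon$ and $\epsilon_0<\epsilon\le\epsilon_1\approx1.393$,
$$V^*(\epsilon)=\frac1{K-1}\left(\frac{2K(K+2)}{2K-(K+1)\ln(1+2/K)}-K+2\right).$$
- **Explicit mechanism.** For $\epsilon_0<\epsilon\le2.5$ we construct an optimal mechanism and a least favorable input distribution. Given a shared seed, the mechanism is randomized response on at most three symbols.
- **A threshold for continuous outputs.** For every $\epsilon>\epsilon_0$, no mechanism without point masses is optimal (Theorem 8).

## 2 Related Work

### 2.1 LDP for categorical data

Randomized response [11] on $n$ symbols reports the true symbol with $e^\epsilon$ times the probability of each other symbol. Kairouz, Oh and Viswanath [6] showed that, on finite domains, mechanisms with two probability levels per output are optimal for a broad class of utilities. Such results do not say which sets of inputs should receive the high level on a continuous domain.

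### 2.2 LDP for numerical data

The Piecewise Mechanism (PM) [10], its variant PM-sub [12] and the Square Wave mechanism [8] raise the output density on a window that slides with the input. We keep this window and apply a nonlinear decoder. The analytical N-output mechanism [2] equalizes the peaks of the variance within a prescribed family. Asi, Feldman and Talwar [1] found the optimal unbiased mechanism on a sphere, where all inputs are equivalent by symmetry. Ben-Basat, Mitzenmacher and Vargaftik [4] study dithering on an interval without privacy.

The closest works are [3] and [9]. The former solves a cone program on an input grid and certifies gaps of at most $0.0022\%$ at the tested budgets between $0.1$ and $3$. The latter proves that a dithered sign mechanism is optimal for $\epsilon\le\epsilon_0$. Both obtain lower bounds by attaching a quadratic polynomial to each input, and we use the same form of weak duality. The central pieces of our mechanism and of our input distribution have the shapes found in [9]. Our additions are the three-symbol pieces, the conditions that join the pieces, and the resulting certificate.

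## 3 Preliminaries

### 3.1 Local Differential Privacy

A mechanism $\mathcal M$ is a Markov kernel that assigns to each $x\in[-1,1]$ the law $P_x$ of a real report $Y$.

**Definition 1.** $\mathcal M$ is $\epsilon$-LDP if $P_x\le e^\epsilon P_{x'}$ as measures for all $x,x'$.

Throughout, $\epsilon>0$ and
$$K=e^\epsilon,\qquad c=\frac1{K-1},\qquad \ell=(K+1)\ln\Big(1+\frac2K\Big).$$
Since $\ell=2(K+1)\operatorname{artanh}\frac1{K+1}$, it decreases in $K$ and exceeds $2$. Let $\epsilon_0\approx0.7123$ solve $\ell=2K-2$, and let $\epsilon_1\approx1.393$ solve $\ell=K-2$.

### 3.2 Mean estimation under LDP

A mechanism is unbiased if $\mathbb E[Y|x]=x$ for all $x$. Its cost is $J(\mathcal M)=\sup_x\operatorname{Var}[Y|x]$. We use two standard facts.

**Proposition 1.** Let $\mathcal M$ be $\epsilon$-LDP.

1. There is a finite measure $\nu$ such that $P_x=c\nu+\sigma_x$ with $0\le\sigma_x\le\nu$ for all $x$.
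2. If $\mathcal M$ is unbiased, then $J(\mathcal M)\ge4c(1+c)$.

*Proof.* Let $c\nu$ be the largest measure below all the $P_x$. Each $P_x/K$ lies below all of them, so $P_x\le Kc\nu=(1+c)\nu$. For the second claim, LDP gives $|P_1-P_{-1}|\le(P_1+P_{-1})/(1+2c)$. Hence $2=\int y\,d(P_1-P_{-1})\le2\sqrt{J+1}/(1+2c)$. ∎

## 4 Dithered Three-output Mechanism

We first describe a family of mechanisms and select one member. We then prove that no mechanism, inside or outside the family, does better.

### 4.1 Problem definition

We seek
$$V^*(\epsilon)=\inf\{J(\mathcal M):\mathcal M\text{ is unbiased and }\epsilon\text{-LDP}\}.$$
This is the worst-case problem of [2] with no restriction on the output space. Put $t_0=(K-1)/(K+1)$ and
$$V_0(\epsilon)=\frac{\coth t_0}{t_0}-1 .$$
Theorem 3.1 of [9] states that $V^*=V_0$ for $\epsilon\le\epsilon_0$. There $\epsilon_0$ is defined by the equivalent equation $(K+1)\tanh t_0=1$.

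### 4.2 Problem formulation

Choose $0<t<b$ with $cb+t=1$, and let $S=b-t$. For $|s|\le S$, define a probability density on $[-b,b]$ by
$$p_s(u)=\tfrac12\big(c+\mathbf 1\{|u-s|\le t\}\big).$$
A *decoder* is a function $g\in L^2[-b,b]$. Let $m(s)$ and $v(s)$ be the mean and variance of $g(U)$ for $U\sim p_s$, and write $g_\pm(s)=g(s\pm t)$. Both $m$ and $v$ are absolutely continuous, and almost everywhere
$$m'=\tfrac12(g_+-g_-),\qquad v'=m'D,\qquad\text{where } D=g_++g_--2m. \tag{1}$$

Suppose $m(\pm S)=\pm L$ with $L>0$. On input $x$, the *window mechanism* takes the least $s$ with $m(s)=Lx$, draws $U\sim p_s$, and reports $g(U)/L$. It is unbiased. It is $\epsilon$-LDP because $(1+c)/c=K$. Its cost is at most $\max v/L^2$, with equality if $m$ is strictly increasing.

A linear decoder gives the PM family. The choice $t=t_0$, $b=2t_0$, $g_\pm(s)=\pm e^{\pm s}$ gives the dithered sign mechanism of [9], which has a density and constant variance $V_0$.

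### 4.3 Analytical solution

**Variables.** The construction has four nonnegative parameters $\eta,\kappa,\gamma,\delta$. Let $r$ be the unique positive root of
$$Kr-(K+2)\eta^2/r=K+1+2\eta+e^{2\eta}. \tag{2}$$
Note that $r>1$. Define
$$R=\sqrt r,\quad G=(r+\eta)e^{-\eta},\quad F=\frac rG,\quad \zeta=\ln\frac GR,\quad \mu=\frac{(r+\eta)e^{\eta}}{2r+2\eta-1}.$$
Thus $G=Re^{\zeta}$ and $F=Re^{-\zeta}$. For $\tau\ge0$ put
$$\phi(\tau)=\mu-(\mu-\sinh\eta)e^{-\tau},\qquad \psi(\tau)=\mu+\big((r-\eta)e^\eta-\mu\big)e^{\tau},$$
and for $\tau<0$ give both functions their values at $0$. Write $\phi_1=\phi(\gamma)$ and $\psi_1=\psi(\gamma)$. When $\eta=0$,
$$r=G=\frac{K+2}K,\qquad F=1,\qquad \mu=\frac{K+2}{K+4},\qquad 2(K+1)\zeta=\ell. \tag{3}$$

**Decoder.** Set
$$\alpha=\eta+\kappa+\gamma,\qquad a=\zeta+\delta,\qquad t=a+\alpha,\qquad b=2t+\alpha,$$
so that $S=t+\alpha$. Modulo $2t$, the interval $[-b,b]$ splits into pairs $\{s-t,s+t\}$ with $|s|<a$ and triples $\{z-2t,z,z+2t\}$ with $|z|\le\alpha$. On pairs, let
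$$g(s\pm t)=\pm Re^{\pm\bar s},$$
where $\bar s$ is $s$ clipped to $[-\zeta,\zeta]$. On triples, let $g$ take the values
$$(y_0,y_1,y_2)(z)=\begin{cases}\big(-(r+z)e^{-z},\ \sinh z,\ (r-z)e^z\big),&|z|\le\eta,\\[2pt] \big(-G,\ \phi(z-\eta-\kappa),\ \psi(z-\eta-\kappa)\big),&\eta\le z\le\alpha,\end{cases}$$
extended by $y_j(-z)=-y_{2-j}(z)$. The decoder is odd.

**Constraints.** Define the elementary integrals
$$A=\delta(F+G)+\int_{-2\kappa}^{\gamma}(G+\phi)\,d\tau,\qquad B=\int_{-2\kappa}^{\gamma}(G+\phi)(F-\phi)\,d\tau .$$
We call the parameters *feasible* if:

- **(C0)** $\alpha>0$, $\eta\kappa=0$, $\zeta>0$ and $r\ge1+\eta$;
- **(C1)** $(K+1)a+(K+2)\alpha=K-1$;
- **(C2)** $A^2=2B$;
- **(C3)** $A\le F-\sinh\eta$, with equality required unless $\eta=\gamma=0$.

Condition (C1) is the normalization $cb+t=1$. The *dithered three-output mechanism* $\mathcal M^*$ is the window mechanism of this decoder. The first lemma describes its variance.

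**Lemma 1.** For feasible parameters, $g$ is nondecreasing and $m$ is strictly increasing. On $[0,b]$, the only discontinuity of $g$ is a jump from $\phi_1\ge0$ to $F>\phi_1$ at $\alpha$. Let $v_0=v(0)$, $s_1=a+\gamma+2\kappa$ and
$$C=[-S,-s_1]\cup[-\zeta,\zeta]\cup[s_1,S].$$
Then $v\le v_0$, with equality exactly on $C$, and $D=0$ in the interior of $C$. If equality holds in (C3), then $2L=\phi_1+\psi_1$. If $\eta=\gamma=0$, then $2L=G-1+A$.

*Proof.* See Appendix A.1. ∎

**Lemma 2.** Feasible parameters exist in the following cases.

1. For $\epsilon_0<\epsilon\le\epsilon_1$, with $\eta=\gamma=0$ and $A=(2K-2-\ell)/K$.
2. For $\epsilon_1<\epsilon\le2.5$, with equality in (C3).
3. For $\epsilon_1<\epsilon\le2$, with equality in (C3), $\eta=0$, and $\gamma$ the unique positive root of
$$4\gamma+K(1-e^{-\gamma})=\frac{K+4}{K+2}\,(K-2-\ell). \tag{4}$$

*Proof.* See Appendix A.2. ∎

### 4.4 Lower bound of variance

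Fix feasible parameters. Define
$$Q(y)=y^2+r,\qquad q_s(y)=(y-g_-(s))(y-g_+(s))\quad(|s|<S).$$
We weight these quadratics so that $Q$ plus their sum over a window is a perfect square.

**Lemma 3.** There exist

- a symmetric finite measure $\rho$ on $C$, with unit masses at $\pm S$ and a density elsewhere,
- polynomials $q_S$ and $q_{-S}(y)=q_S(-y)$ of degree at most two, and
- a positive function $W$ on $[-b,b]$, with positive one-sided limits at $\alpha$,

such that for all $y\in\mathbb R$ and $u\in[-b,b]\setminus\{\pm\alpha\}$,
$$c\int q_s(y)\,\rho(ds)=Q(y), \tag{5}$$
$$Q(y)+\int_{|s-u|\le t}q_s(y)\,\rho(ds)=W(u)\,(y-g(u))^2. \tag{6}$$
Moreover, $W(b)=\dfrac{(K+2)e^{-\eta-\gamma}}{2(\psi_1-\phi_1)}$.

*Proof.* See Appendix A.3. ∎

The next lemma evaluates the mechanism and supplies the two sign conditions that duality requires.

**Lemma 4.** The following hold.

1. $J(\mathcal M^*)=\dfrac{v_0}{L^2}=\dfrac2{K-1}\Big(1+W(b)\dfrac{\psi_1-L}{L}\Big)$.
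2. The coefficient $\pi_0$ of $y^2$ in $q_S$ is nonnegative.
3. The function $H(y)=Q(y)+\int\min(q_s(y),0)\,\rho(ds)$ is nonnegative on $\mathbb R$ and positive on $(\phi_1,F)$.

*Proof.* See Appendix A.4. ∎

**Theorem 5.** At any $\epsilon$ for which feasible parameters exist, $J(\mathcal M^*)=V^*(\epsilon)$.

*Proof.* Let $\mathcal M$ be unbiased and $\epsilon$-LDP, with finite cost. Multiply its inputs and outputs by $L$, and set
$$\Sigma(\mathcal M)=\int\mathbb E[q_s(Y)\mid m(s)]\,\rho(ds).$$
Take any $\nu$ as in Proposition 1. For every $s$,
$$\mathbb E[q_s(Y)\mid m(s)]\ge c\int q_s\,d\nu+\int\min(q_s,0)\,d\nu. \tag{7}$$
Integrating and using (5) and Lemma 4 gives
$$\Sigma(\mathcal M)\ge\int H\,d\nu\ge0. \tag{8}$$

Equations (5) and (6) together say that
$$2\int p_s(u)\,q_s(y)\,\rho(ds)=W(u)(y-g(u))^2. \tag{9}$$
Setting $y=g(u)$ and integrating over $u$ shows that $\Sigma(\mathcal M^*)=0$.

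Let $\pi$ be $c\rho$ with its two endpoint masses multiplied by $\pi_0$. By Lemma 4 and the $y^2$ coefficient of (5), $\pi$ is a probability measure on $C$. Both mechanisms are unbiased, so the constant and linear terms of each $q_s$ cancel in the difference
$$0\le\Sigma(\mathcal M)-\Sigma(\mathcal M^*)=\frac1c\int\big(\operatorname{Var}[Y\mid m(s)]-v_0\big)\,\pi(ds). \tag{10}$$
Hence $J(\mathcal M)\ge v_0/L^2$. ∎

**Theorem 6.** For $\epsilon_0<\epsilon\le2.5$, the infimum $V^*(\epsilon)$ is attained and has the following values.

1. If $\epsilon_0<\epsilon\le\epsilon_1$, then
$$V^*(\epsilon)=\frac1{K-1}\left(\frac{2K(K+2)}{2K-\ell}-K+2\right).$$
2. If $\epsilon_1<\epsilon\le2$ and $\gamma$ is the positive root of (4), then
$$V^*(\epsilon)=\frac1{K-1}\left(2+\frac{K(K+4)}{4e^{2\gamma}+2Ke^\gamma-K}\right).$$
3. If $\epsilon_1<\epsilon\le2.5$, then feasible parameters with equality in (C3) exist, and any such parameters give
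$$V^*(\epsilon)=\frac1{K-1}\left(2+\frac{(K+2)e^{-\eta-\gamma}}{\phi_1+\psi_1}\right).$$

*Proof.* By Lemma 2 and Theorem 5, it suffices to evaluate the formula in Lemma 4. In case 1, $W(b)=K/2$, $\psi_1=G$ and $L=1-\ell/(2K)$. In case 3, insert $L=(\phi_1+\psi_1)/2$ and the value of $W(b)$ from Lemma 3. Case 2 is case 3 with $\eta=0$, where (3) gives $\phi_1+\psi_1=\mu(2-e^{-\gamma}+4e^\gamma/K)$. ∎

### 4.5 Analysis

**Communication.** Each window contains exactly one point of almost every pair and triple. The class of $U$ modulo $2t$ therefore has density $(1+nc)/2$, where $n\in\{2,3\}$ is the size of the class. This law does not depend on the input, so the class can be drawn from a shared seed.

Given the class, the point inside the window has probability $K/(K+n-1)$, and each other point has probability $1/(K+n-1)$. The client thus sends one of at most three symbols by randomized response, and the report is $\epsilon$-LDP for each seed. The model of [2] has no shared seed. In that model, $\mathcal M^*$ sends a real number.

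**Output space.** The parameters constructed in Lemma 2 have $\delta>0$. The report then has point masses at $\pm F/L$ and $\pm G/L$, and at $0$ when $\kappa>0$. The rest of its law has a density. No report has absolute value in $(\phi_1/L,F/L)$.

## 5 Point Masses at Larger Budgets

The numerical solution in [3] at $\epsilon=3$ concentrates much probability on a few output values. We now show that point masses are necessary at every budget above $\epsilon_0$. The first step is that the formula of [9] fails at all these budgets.

**Lemma 7.** $V^*(\epsilon)<V_0(\epsilon)$ for every $\epsilon>\epsilon_0$.

*Proof.* See Appendix A.5. ∎

**Theorem 8.** Let $\epsilon>\epsilon_0$, and let $\mathcal M$ be an unbiased $\epsilon$-LDP mechanism with $J(\mathcal M)=V^*(\epsilon)$. Then some $y$ satisfies $\Pr[Y=y\mid x]>0$ for all $x$.

*Proof.* See Appendix A.6. ∎

Together with [9], this shows that an optimal mechanism with a density exists if and only if $\epsilon\le\epsilon_0$.

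## 6 Numerical Evaluation

The table compares worst-case variances. Its entries are rounded evaluations of formulas and are not used in any proof. The Three-output mechanism is the case $N=3$ of the analytical solution in [2].

| Mechanism | $\epsilon=1$ | $\epsilon=1.5$ | $\epsilon=2$ | $\epsilon=2.5$ |
|---|---|---|---|---|
| PM-sub [12] | 5.082 | 2.129 | 1.105 | 0.639 |
| Three-output [12] | 4.455 | 1.915 | 1.000 | 0.629 |
| Dithered sign [9] | 4.011 | 1.804 | 1.045 | 0.708 |
| Optimum (Theorem 6) | **3.991** | **1.692** | **0.865** | **0.493** |

No choice of $N$, output values or probability functions can go below the optimum. The numerical mechanisms of [3] are certified to be very close to it, so the gain over them lies in exactness and explicit form.

## 7 Conclusion

We determined the least worst-case variance of unbiased LDP mechanisms on an interval for $\epsilon_0<\epsilon\le2.5$ and gave a mechanism that attains it. With [9], the optimum is now known for all $\epsilon\le2.5$. We also showed that optimal mechanisms need point masses at every $\epsilon>\epsilon_0$.

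The endpoint $2.5$ comes from the estimates in Lemma 2, and Theorem 5 applies at any budget where (C0)–(C3) can be solved. We have not determined $V^*$ for general $\epsilon>2.5$, nor the optimum of the average-case objective of [2].

## A Deferred Proofs

### A.1 Proof for Lemma 1

**Order of the values.** We have
$$1+G/\mu=1+(2r+2\eta-1)e^{-2\eta},\qquad 1+G/F=1+(r+\eta)^2e^{-2\eta}/r.$$
So (2) is equivalent to the equality of the two fractions in
$$w:=\frac{(K+2)\mu}{\mu+G}=\frac{(K+1)F}{F+G}. \tag{11}$$
In particular, $\mu<F$. Also $e^\eta/2<\mu<e^\eta$, since $r+\eta>1$. Using only $\zeta>0$ and $r\ge1+\eta$, we obtain
$$0\le\sinh\eta\le\phi<\mu<F<G,\qquad \mu<(r-\eta)e^\eta. \tag{12}$$
Thus $\phi$ and $\psi$ are nondecreasing. On $[-\eta,\eta]$ we have $y_2'=(r-z-1)e^z\ge0$.

It follows that $g$ rises from $0$ to $\phi_1$ on $[0,\alpha]$ and jumps to $F$. It then rises continuously, through $G$ at $2t-\alpha$, to $\psi_1$ at $b$. Moreover $g_+>g_-$ everywhere, so $m'>0$. Since $m$ is odd and $v$ is even, it suffices to consider $s\ge0$.

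**The set $C$.** Differentiating the formulas for $g$ shows that
$$g_+'+g_-'=g_+-g_-\quad\text{almost everywhere on }C. \tag{13}$$
So $D$ is constant in the interior of each component of $C$. As $D(0)=0$, we get $m(s)=R\sinh s$ and $v=v_0$ on $[0,\zeta]$.

**The interval $(\zeta,s_1)$.** First, $s_1>a$. Otherwise $B=0$, so $A=0$, and (C3) forces $\alpha=0$.

On $(\zeta,s_1)$ we have $g_+=G$. The function $d=g_+-g_-$ equals $F+G$ on $(\zeta,a)$ and $G+\phi(a+\gamma-s)$ on $(a,s_1)$. Hence
$$\int_\zeta^{s_1}d=A,\qquad \int_\zeta^{s_1}d^2=(F+G)A-B. \tag{14}$$
Let $f=2(G-m)$. Then $f'=-d$, $f(\zeta)=F+G$ and $D=f-d$. By (1), (14) and (C2),
$$v(s_1)-v(\zeta)=\frac{f(\zeta)^2-f(s_1)^2}4-\frac12\int_\zeta^{s_1} d^2=\frac{2B-A^2}4=0 .$$
By (C3), $D(s_1)=F-\sinh\eta-A\ge0$.

On each of $(\zeta,a)$ and $(a,s_1)$, we have $D'=g_-'-d\le\mu-G<0$. So $D<0$ on the first interval and $D>0$ on the second. Therefore $v<v_0$ on $(\zeta,s_1)$.

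**The endpoint.** If equality holds in (C3), then (13) gives $D=0$ and $v=v_0$ on $[s_1,S]$. The equation $D(S)=0$ reads $2L=\phi_1+\psi_1$. If $\eta=\gamma=0$, then $s_1=S$ and $2(G-L)=f(S)=1+G-A$. ∎

### A.2 Proof for Lemma 2

**Case 1.** Take $\eta=\gamma=0$. By (3), $KA=2(K+1)\delta+2(K+2)\kappa$. So (C1) says that $A=(2K-2-\ell)/K$, which lies in $(0,1]$ for $\epsilon_0<\epsilon\le\epsilon_1$. The positive numbers
$$\kappa=\frac{A^2}{4G},\qquad\delta=\frac{A-A^2/2}{1+G}$$
produce this value of $A$ and satisfy (C0)–(C3).

**Case 2.** We build a path of parameters along which every condition except possibly (C1) holds. We then apply the intermediate value theorem. Here $K\le e^{2.5}<12.19$.

*The inequalities in (C0).* Let $0\le\eta\le0.46$. The left side of (2) increases in $r$, so $r\ge1+\eta$ is equivalent to
$$K\eta\le2\eta^2+(1+\eta)(1+2\eta+e^{2\eta}).$$
This holds because the right side is at least $2+6\eta+8\eta^2\ge14\eta$. Consequently,
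$$2\zeta=\ln\frac{(r+\eta)^2}{r}-2\eta\ge2\ln(1+2\eta)-\ln(1+\eta)-2\eta.$$
The last expression is concave, vanishes at $0$, and exceeds $0.006$ at $0.46$. Together with (3) for $\eta=0$, this gives $\zeta>0$. In particular, (12) holds.

*The path.* Put $\Delta=F-\sinh\eta$ and impose $B=\Delta^2/2$. The integrand of $B$ is at least $G(F-\mu)>0$. So for $\kappa=0$, this equation has a unique solution $\gamma=\Gamma(\eta)$, which is continuous in $\eta$. The path has two legs:

- On the first, $\eta=0$ and $\gamma$ runs from $0$ to $\Gamma(0)$. The equation determines $\kappa\ge0$.
- On the second, $\kappa=0$, $\gamma=\Gamma(\eta)$, and $\eta$ runs from $0$ to $0.46$.

On both legs, define $\delta$ by $A=\Delta$. To see that $\delta>0$, let $I(\tau)=\int_{-2\kappa}^\tau(G+\phi)$. Since $\phi'\le\mu<I'$, we have $F-\phi>\Delta-I$ for $\tau>-2\kappa$. If $I(\gamma)\ge\Delta$, then
$$B=\int(F-\phi)\,dI>\int_0^\Delta(\Delta-I)\,dI=\Delta^2/2,$$
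a contradiction. Thus (C0), (C2) and equality in (C3) hold along the path.

*The sign change.* Let $\Phi=(K+1)a+(K+2)\alpha-(K-1)$. On the first leg, (3) and $A=1$ give
$$2\Phi=\ell-K+2+K\int_0^\gamma(G-\phi). \tag{15}$$
So $\Phi<0$ at the start, because $\epsilon>\epsilon_1$.

At the end, write $h=\sinh0.46<0.4764$. Cauchy–Schwarz applied to (14) gives
$$\delta+\gamma\ge\frac{A^2}{(F+G)A-B}=\frac{2(F-h)}{2G+F+h}.$$
Hold $R$ and $h$ fixed and view $F=Re^{-\zeta}$ and $G=Re^\zeta$ as functions of $\zeta\ge0$. The last fraction has derivative
$$-\frac{8FG-4h(G-F)}{(2G+F+h)^2}\ge-1.$$
Since $R\ge\sqrt{1.46}>1.208$, it follows that
$$\zeta+\delta+\gamma\ge\frac{2(R-h)}{3R+h}>0.356.$$
Therefore
$$\Phi>0.356(K+1)+0.46(K+2)-(K-1)=2.276-0.184K>0.$$
So $\Phi$ vanishes somewhere on the path, which is (C1).

**Case 3.** The right side of (15) vanishes exactly when (4) holds. We must show that this root $\gamma$ is at most $\Gamma(0)$. For $K\le e^2$ we have $G\ge1.27$ and $\mu\le0.825$, so
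$$\int_0^\gamma(G-\phi)=\frac{K-2-\ell}K<1-\frac4K<0.4587,$$
$$\int_0^{0.41}(G-\phi)\ge1.27\cdot0.41-0.825\,(e^{-0.41}-0.59)>0.459 .$$
Hence $\gamma<0.41$. Next,
$$(G+\phi)(1-\phi)=(G-\phi)+\phi\,(2-G-\phi).$$
On $[0,0.41]$ we have $\phi\le0.825\tau<0.365$, and $y(0.73-y)$ increases on $[0,0.365]$. Therefore
$$\int_0^\gamma(G+\phi)(1-\phi)<0.4587+\int_0^{0.41}0.825\tau\,(0.73-0.825\tau)\,d\tau<0.494<\tfrac12 .$$
This proves $\gamma<\Gamma(0)$. ∎

### A.3 Proof for Lemma 3

**Weights on triples.** For each $z$, there are unique real weights $W_0,W_1,W_2$ on the points $y_0<y_1<y_2$ with total $K+2$, first moment $0$ and second moment $(K+2)r$. By Lagrange interpolation, with $\{i,j,k\}=\{0,1,2\}$,
$$\sum_jW_j(y-y_j)^2=(K+2)Q(y),\qquad W_j=\frac{(K+2)(r+y_iy_k)}{(y_j-y_i)(y_j-y_k)}. \tag{16}$$
They satisfy $W_j(-z)=W_{2-j}(z)$.

For $|z|\le\eta$, we have $r+y_0y_1=e^{-z}(r\cosh z-z\sinh z)=\frac12e^{-z}(y_2-y_0)$. Hence
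$$W_2=\frac{(K+2)e^{-z}}{2(y_2-y_1)}. \tag{17}$$
Also $W_1>0$, because $-(r+y_0y_2)=r(r-1)-z^2>0$. At $z=\eta$, (17) and symmetry give
$$W_0=\frac{(K+2)e^\eta}{2(G+\sinh\eta)}=w.$$
So $W_1$ and $W_2$ have total $K+2-w$ and barycenter $wG/(K+2-w)=\mu$ there.

Now let $z\ge\eta$ and $\tau=\max(z-\eta-\kappa,0)$. Place weights with this total and barycenter at $\phi(\tau)<\mu<\psi(\tau)$. They are positive, and their second moment about $\mu$ is $(K+2-w)(\mu-\phi)(\psi-\mu)$. This does not depend on $\tau$. By uniqueness, $W_0=w$ for all $z\ge\eta$, and
$$W_2=\frac{(K+2-w)(\mu-\phi)}{\psi-\phi}=\frac{(K+2)e^{-\eta-\tau}}{2(\psi-\phi)}. \tag{18}$$
The last equality holds at $\tau=0$ by (17), and $\mu-\phi$ is proportional to $e^{-\tau}$.

**The measure.** Define the even function $W$ by the values $W_0,W_1,W_2$ on triples and by
$$W(s+t)=\frac{K+1}{1+e^{2\bar s}}\qquad(|s|<a)$$
on pairs. Equation (18) gives the stated value of $W(b)$. For $-a<s\le S$, put
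$$W_+(s)=W(s+t),\qquad T_s(y)=W_+(s)\,(y-g_+(s))^2.$$
By (11), $W_+=w$ on all of $(\zeta,s_1)$. So $W_+$ and $g_+$ are continuous, piecewise smooth, and locally constant outside $C$.

On each smooth piece of $C$, the product $e^sW_+(g_+-g_-)$ is constant. This follows from the definition on pairs, and from (17) and (18) on triples. With (13), we get
$$W_+'(g_+-g_-)=-2W_+g_+'\le0.$$
Hence $\partial_sT_s=W_+'q_s$ almost everywhere on $(-a,S)$.

Give $\rho$ the density $-W_+'\ge0$ on $(-a,S)$. This density is even on $(-a,a)$, so it extends evenly to $(-S,S)$. Add unit masses at $\pm S$, and define $q_S=T_S-Q$ and $q_{-S}(y)=q_S(-y)$. Then
$$Q+\int_{[s,S]}q_{s'}\,\rho(ds')=T_s\qquad(-a<s\le S).$$
This is (6) for $u>\alpha$. The symmetry $q_{-s}(y)=q_s(-y)$ gives (6) for $u<-\alpha$.

Since $T_0=\frac{K+1}2(y-R)^2$, we obtain
$$\int q_s(y)\,\rho(ds)=T_0(y)+T_0(-y)-2Q(y)=(K-1)Q(y),$$
which is (5). For $|u|<\alpha$, subtract the two tails from this total. The left side of (6) becomes
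$$(K+2)Q(y)-T_{t+u}(y)-T_{t-u}(-y),$$
and this equals $W_1(u)(y-y_1(u))^2$ by (16). ∎

### A.4 Proof for Lemma 4

**The value.** Taking $u=b$ in (6) gives $q_S=W(b)(y-\psi_1)^2-Q$. So $\pi_0=W(b)-1$, and
$$q_S'(y)=2\pi_0(y-L)-2\lambda,\qquad \lambda=L+W(b)(\psi_1-L)=\psi_1+\pi_0(\psi_1-L).$$
Differentiate (9) in $y$ at $y=g(u)$, multiply by $g(u)$, and integrate over $u$. This yields
$$\int\mathbb E_{U\sim p_s}\big[g(U)\,q_s'(g(U))\big]\,\rho(ds)=0.$$
In the interior of $C$ we have $q_s'(y)=2(y-m(s))$, so the integrand is $2v_0$. At each endpoint it is $2\pi_0v_0-2\lambda L$. By (5), the $y^2$ coefficients have total weight $K-1$. Therefore
$$(K-1)v_0=2\lambda L,$$
which proves the first claim.

**The endpoint weight.** If $\eta=\gamma=0$, then $\pi_0=K/2-1$. Here (C1) and (3) give $2K-2>\ell>2$, so $\pi_0>0$.

Otherwise $2L=\phi_1+\psi_1$, so $L<\psi_1\le2L$. Proposition 1 gives $v_0\ge4cL^2$, and hence $\lambda\ge2L\ge\psi_1$. Since $\pi_0(\psi_1-L)=\lambda-\psi_1$, we get $\pi_0\ge0$.

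**The sign of $H$.** As $H$ is even, let $y\ge0$. The two one-sided limits of (6) at $u=\alpha$ give
$$q_S(y)=W(\alpha+)(y-F)^2-W(\alpha-)(y-\phi_1)^2.$$
Thus $q_S(\phi_1)>0>q_S(F)$. Also $q_S(\psi_1)=-Q(\psi_1)<0$. Since $q_S$ is convex, it is positive on $(-\infty,\phi_1]$ and negative on $[F,\psi_1]$. In particular, $q_{-S}(y)>0$. There are three cases.

- Let $y=g(u)$ with $u\in[0,b]\setminus\{\alpha\}$. Then $q_s(y)\le0$ when $|s-u|\le t$, and $q_s(y)\ge0$ otherwise. This follows from monotonicity of $g$ for $|s|<S$, and from the signs just found for $s=\pm S$. So $H(y)=0$ by (6). By continuity, $H=0$ on $[0,\phi_1]\cup[F,\psi_1]$.
- Let $\phi_1<y<F$. For $|s|<S$, the signs are those belonging to $u=\alpha$. Hence
$$H(y)=\min\big\{W(\alpha-)(y-\phi_1)^2,\ W(\alpha+)(y-F)^2\big\}>0.$$
- Let $y>\psi_1$. Only $q_S(y)$ can be negative, so $H(y)=\min\{Q(y),\,W(b)(y-\psi_1)^2\}>0$. ∎

### A.5 Proof for Lemma 7

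**Budgets up to $2.5$.** The dithered sign mechanism shows that $V^*\le V_0$. Suppose equality holds. Fix feasible parameters, and scale the dithered sign mechanism by $L$. Its variance is then constantly $v_0$. By (10), equality holds in (8), and in (7) for $\rho$-almost every $s$.

Put $R_0=L/\sinh t_0$. For this mechanism we may take $\nu$ with positive density on $\pm[R_0e^{-t_0},R_0e^{t_0}]$. Then $\sigma_x$ is the restriction of $\nu$ to the interval with endpoints $x\pm\sqrt{x^2+R_0^2}$. For $|x|<L$, both endpoints are interior to the support of $\nu$. Equality in (7) forces them to be the roots of $q_s$, where $x=m(s)$.

For $|s|<\zeta$, the roots are $x\pm\sqrt{x^2+R^2}$. Hence $R_0=R$. By (C1), $\zeta<t_0$, so $\nu$ has positive density around $F=Re^{-\zeta}$. Since $H>0$ on $(\phi_1,F)$, this contradicts equality in (8).

**Budgets above $2.5$.** Here $c<0.1$. The window mechanism with $b=3t$ and a linear decoder has its largest variance at $x=\pm1$, where it equals
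$$\tfrac1{12}+\tfrac{11}2c+\tfrac{27}4c^2.$$
On the other hand, $t_0\coth t_0\ge1+t_0^2/3-t_0^4/45$ and $1/t_0=1+2c$. Hence $V_0\ge0.3+4c+4c^2$, which is strictly larger for $c<0.1$. ∎

### A.6 Proof for Theorem 8

By LDP, a point mass of one $P_x$ is a point mass of all of them. Suppose that $\mathcal M$ is optimal and has none. In this proof, $b,t,S,g,m,v,D$ are as in Section 4.2 and are built from $\mathcal M$.

**Step 1: Rearrangement.** Take $\nu$ and $\sigma_x$ from Proposition 1. Put $b=\nu(\mathbb R)$ and $t=1-cb=\sigma_x(\mathbb R)$. Since $P_x$ depends on $x$, we have $0<t<b$. Let $g$ be the nondecreasing function on $(-b,b)$ that maps $\frac12du$ to $\nu$. It lies in $L^2$, and it is strictly increasing because $\nu$ has no point masses.

Among measures $0\le\sigma\le\nu$ of mass $t$, the two extreme windows give the least and greatest first moments. So $m(-S)\le-1$ and $m(S)\ge1$, and $I=m^{-1}[-1,1]$ is a nondegenerate interval.

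For $s$ in the interior of $I$, the window at $s$ minimizes $\int(y-g_-(s))(y-g_+(s))\,d\sigma$. It has the same mass and first moment as $\sigma_{m(s)}$, so $v(s)\le\operatorname{Var}[Y\mid m(s)]$. By continuity, $v\le V^*$ on $I$. The windows indexed by $I$ therefore form an optimal mechanism.

Suppose that $p_s$ were independent of $s\in I$ on a set $Z$ of positive length. Then $Z$ has a fixed probability $\theta\in(0,1)$. Condition $U$ to avoid $Z$ and report $(1-\theta)g(U)+\int_Zg\,p_s$. This mechanism is unbiased and $\epsilon$-LDP, and its variance is at most $(1-\theta)V^*$. That is impossible, since $V^*>0$.

So no set of positive length lies in all the windows or in none. Hence $I=[-S,S]$, $m(\pm S)=\pm1$, and $b\ge2t$.

**Step 2: A multiplier.** Let $E=\{s:v(s)=V^*\}$, which is compact and nonempty. The function $k_s=(g-m(s))p_s\in L^2$ depends continuously on $s$.

Suppose that $h\in L^2$ is orthogonal to $p_S-p_{-S}$ and that $\langle h,k_s\rangle<0$ on $E$. The variance of the decoder $g+\theta h$ is $v(s)+2\theta\langle h,k_s\rangle+O(\theta^2)$, uniformly in $s$. Its maximum is below $V^*$ for small $\theta>0$. Its means at $\pm S$ still differ by $2$, so subtracting a constant gives an unbiased window mechanism. Thus no such $h$ exists.

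By the separation theorem, the compact convex set of averages of $\{k_s:s\in E\}$ meets the line spanned by $p_S-p_{-S}$. That is,
$$\int k_s\,\Pi(ds)=\lambda(p_S-p_{-S})$$
for some probability measure $\Pi$ on $E$ and some real $\lambda$. Pairing with $g$ gives $\lambda=V^*/2>0$. With $u_0=b-2t\ge0$, we have for almost every $u$
$$\int\big(c+\mathbf 1\{|s-u|\le t\}\big)\big(g(u)-m(s)\big)\,\Pi(ds)=\lambda\big(\mathbf 1\{u>u_0\}-\mathbf 1\{u<-u_0\}\big). \tag{19}$$

Put $s_0=u_0-t$. For $u>u_0$, the indicator on the left selects $[u-t,S]$. If $\Pi$ vanished on an open subinterval of $(s_0,S)$, then (19) would make $g$ constant on an interval. So $[s_0,S]\subseteq E$. By (1), $D=0$ almost everywhere on $[s_0,S]$.

**Step 3: The case $b>2t$.** Here $s_0$ is an interior maximum point of $v$, and $m'>0$. So $D(s_0-)\ge0=D(s_0+)$. But $D$ can only jump upward. Hence $g$ is continuous at both $s_0-t$ and $u_0$. Write $y=g(u_0)$. The equation $D(s_0)=0$ and strict monotonicity give $y>m(s_0)$.

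Let $u$ increase to $u_0$ through points where (19) holds. The right side is $0$, and the selected set tends to $[s_0,S)$. So $y$ is a weighted average of values of $m$, and $y\le1$.

When $u$ decreases to $u_0$, the right side is $\lambda$, and the selected set tends to $(s_0,S]$. Subtracting the two limits gives
$$\lambda=(y-1)\,\Pi\{S\}-(y-m(s_0))\,\Pi\{s_0\}\le0,$$
a contradiction.

**Step 4: The case $b=2t$.** Here $t=S=t_0$ and $s_0=-S$. So $g_\pm=m\pm m'$ almost everywhere, and $v\equiv V^*$. Averaging the second moments at $\pm S$ gives
$$V^*+1=\frac{1+2c}4\int_{-b}^bg^2=\frac1{2t_0}\int_{-t_0}^{t_0}\big(m^2+m'^2\big).$$
Subject to $m(\pm t_0)=\pm1$, the last integral is minimized by $m(s)=\sinh s/\sinh t_0$, with value $2\coth t_0$. Thus $V^*\ge V_0$, contradicting Lemma 7. ∎
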